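# High-Dimensional Polynomial Chaos with Gaussian Mixture Parameters: Which Order Is Enough?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polynomial chaos can handle non-Gaussian correlated parameters if the monomials are orthonormalized under a Gaussian mixture density. The expansion converges, but the order needed for a given accuracy could depend on the dimension and on every parameter of the mixture. We show that it can be bounded through the number $r$ of components alone. If the component covariances are at most the identity, then order $C^r/\epsilon^2$ approximates every 1-Lipschitz function to $L^2$ error $\epsilon$, where $C$ is an absolute constant. The bound holds for all dimensions, weights, separations and condition numbers. Both factors are necessary: order $2^{r-4}/\epsilon^2$ is needed in one dimension, and below order $2^{r-2}$ the worst-case error is infinite. For Gaussian-smoothed bounded functions, such as yield probabilities, we prove exponential convergence with the same uniformity.

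## I. Introduction

A stochastic spectral method replaces an uncertain quantity by a polynomial in the random parameters [2]. With $d$ parameters and order $p$, it uses $\binom{d+p}{p}$ basis functions. This number is polynomial in $d$ if $p$ can be chosen independently of $d$.

Cui and Zhang [1] model correlated process variations by a Gaussian mixture and compute an orthonormal basis from its moment matrix. Their Theorem 4 bounds the surrogate error by a coefficient error plus a truncation error. Their Lemma 2 shows that the truncation error tends to zero, but gives no rate. Their circuit examples use two or three components, up to 57 parameters, and order two or three.

This leads to the question studied here: *does the number of mixture components, by itself, control the required order?* There are reasons to doubt it. The components may lie arbitrarily far apart, and a polynomial fitted to one of them is then huge on the others. In high dimension, even components with equal means can be nearly mutually singular. Strong correlations also make the covariances nearly degenerate, possibly in different directions.

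**Contributions.** We answer the question affirmatively and determine the cost of a component, up to the base of an exponential.

- For Lipschitz functions, order $C^r/\epsilon^2$ suffices for every mixture (Theorem 1).
- For bounded functions smoothed at variance $s$, order $C^r(1+1/s)\log(1/\epsilon)$ suffices (Theorem 2).
- Each added component, however small its weight, can halve the effective order (Theorem 3). Hence the worst-case order for Lipschitz functions is $e^{\Theta(r)}/\epsilon^2$.

## II. Preliminary

### A. Polynomial Chaos for Gaussian Mixtures

Let the parameter $\xi\in\mathbb R^d$ have the law
$$\rho=\sum_{i=1}^r w_i\gamma_i,\qquad \gamma_i=\mathcal N(\mu_i,\Sigma_i),\qquad 0\prec\Sigma_i\preceq\sigma^2I. \tag{1}$$
The order-$p$ expansion $y_p$ of a function $y$ is its $L^2(\rho)$ projection onto the polynomials of total degree at most $p$. Write $E_p(y;\rho)=\|y-y_p\|_{L^2(\rho)}$. An upper bound on $E_p$ follows from any polynomial that is accurate on every component.

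### B. Existing Solutions

Convergence without a rate is treated in [1], [3]–[5]. For one standard Gaussian, the Hermite expansion gives
$$E_p(y;\rho)^2\le\frac1{p+1}\int|\nabla y|^2d\rho. \tag{2}$$
Bizeul and Klartag studied such dimension-free rates in [6], and extended (2) to all 1-strongly log-concave measures in [7]. These results do not cover (1):

- No inequality of the form (2) holds uniformly over two-component mixtures (Section VI-A).
- Domination by one Gaussian is expensive. For the equal mixture of $\mathcal N(0,I)$ and $\mathcal N(0,I/2)$, it costs a factor of at least $2^{d/2-1}$.

The closest work on mixtures approximates their score functions by *piecewise* polynomials. Gatmiry, Kelner and Lee [9] treat identity covariances. Chen, Kontonis and Shah [8] treat well-conditioned mixtures, with a degree that depends on the conditioning and on the radius of the parameter set. They explain in [8, Sec. 2.2] that it is unclear whether Gaussian tails can offset the growth of a single polynomial between clusters. An expansion in the basis of [1] is a single polynomial, so we have to overcome this obstacle.

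For smoothed functions, the case of one Gaussian follows from Hermite analysis; see [12, Sec. 4]. Other distributions are treated in [10], [11], with degrees that depend on tail parameters or on an intrinsic dimension. The use of the heat semigroup and of noisy observations of $\xi$ comes from [7], [13], [14].

### C. Background: Gaussian Estimates

Let $\mathcal G$ be the set of Gaussians with $0\prec\Sigma\preceq I$. We write $\|F\|_{a,\gamma}$ for the $L^a(\gamma)$ norm and $\Sigma+s$ for $\Sigma+sI$. The symbols $C,c$ denote positive absolute constants that may change from line to line. Set $\gamma^{(s)}=\gamma*\mathcal N(0,sI)$ and $P_sF(x)=\mathbb EF(x+\sqrt sZ)$, with $Z$ standard Gaussian. The operator $P_s$ preserves polynomial degree, and $\|P_sF\|_{a,\gamma}\le\|F\|_{a,\gamma^{(s)}}$.

We use four standard facts [15]–[17].

**(G1)** A polynomial of degree $m$ satisfies $\|q\|_{a,\gamma}\le(a-1)^{m/2}\|q\|_{2,\gamma}$ for every Gaussian $\gamma$ and $a\ge2$.

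**(G2)** If $F$ is 1-Lipschitz and $\Sigma\preceq s$, then $\mathbb Ee^{\lambda(F-\mathbb EF)}\le e^{\lambda^2s/2}$. In particular, $\operatorname{Var}F\le s$ and $\|F-\mathbb EF\|_4\le C\sqrt s$.

**(G3)** The quadratic Wasserstein distance between Gaussians satisfies $W(\gamma,\gamma')^2=|\mu-\mu'|^2+W(\Sigma,\Sigma')^2$, where the last term is the distance between the centered laws. It is attained by a coupling $X'-\mu'=G(X-\mu)$ with $G\succ0$. For symmetric $H$, this coupling and Cauchy–Schwarz give
$$|\operatorname{tr}H(\Sigma'-\Sigma)|\le W(\Sigma,\Sigma')\sqrt{2\operatorname{tr}H(\Sigma+\Sigma')H}. \tag{3}$$

**(G4)** Let $T$ be quadratic, $\gamma\in\mathcal G$, $g=\|\nabla T\|_{2,\gamma}$ and $\eta=\|\nabla^2T\|$. Then $\|T-\mathbb ET\|_{a,\gamma}\le C(\sqrt a\,g+a\eta)$ for $a\ge2$, and $\mathbb Ee^{\lambda(T-\mathbb ET)}\le e^{C\lambda^2g^2}$ for $|\lambda|\eta\le1/2$. Passing to a Gaussian at distance $W$ changes $g$ by at most $\eta W$ and changes $\mathbb ET$ by at most $gW+\eta W^2$.

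**Lemma 1 (Separating quadratics).**

(i) *If $v=W(\Sigma,\Sigma')$, there is a symmetric $A$ with $\|A\|\le1$ and $\operatorname{tr}A(\Sigma'-\Sigma)=v^2$, such that $\operatorname{tr}A\Sigma A$ and $\operatorname{tr}A\Sigma'A$ are at most $v^2$.*

(ii) *For distinct $\gamma_0,\gamma_1\in\mathcal G$, there is a polynomial $\ell$ of degree at most two such that, for all $\gamma\in\mathcal G$ and $a\ge2$,*
$$\|\ell\|_{a,\gamma}\le C(u_0+u_0^2),\qquad \|1-\ell\|_{a,\gamma}\le C(u_1+u_1^2),\qquad u_j=\frac{W(\gamma,\gamma_j)+\sqrt a}{W(\gamma_0,\gamma_1)}.$$

*Proof.* See Appendix A. ∎

## III. The Required Order

**Theorem 1 (Lipschitz functions).** *There is an absolute constant $C$ such that, for every mixture (1), every Lipschitz $y$ and every $0<\epsilon\le1$,*
$$p\ge C^r/\epsilon^2\quad\Longrightarrow\quad E_p(y;\rho)\le\epsilon\,\sigma\operatorname{Lip}(y).$$

**Theorem 2 (Smoothed functions).** *There is an absolute constant $C$ such that, for every mixture (1), every $s>0$, every measurable $g$ with $|g|\le1$ and every $0<\epsilon\le1/e$,*
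$$p\ge C^r(1+\sigma^2/s)\log(1/\epsilon)\quad\Longrightarrow\quad E_p(P_sg;\rho)\le\epsilon.$$

Both theorems are proved in Sections IV and V, where we rescale so that $\sigma=1$.

Theorem 1 makes the error bound of [1, Thm. 4] quantitative. If a surrogate $y^*$ has computed coefficients $\mathbf c^*$ in place of the exact coefficients $\mathbf c$, then at the stated order
$$\|y-y^*\|_{L^2(\rho)}\le\|\mathbf c-\mathbf c^*\|_2+\epsilon\,\sigma\operatorname{Lip}(y).$$
For fixed $r$ and $\epsilon$, the basis size is polynomial in $d$. Theorem 2 covers the yield $y(\xi)=\Pr(\xi+\sqrt sZ\in\Omega\mid\xi)$ for an arbitrary measurable acceptance region $\Omega$.

**Theorem 3 (Cost of a component).** *Let $m=\lfloor p/2^{r-1}\rfloor$. Take suprema over mixtures of $r$ unit-variance Gaussians on $\mathbb R$ and over the indicated functions. Then*
$$\sup_{\rho,\ \operatorname{Lip}(y)\le1}E_p(y;\rho)\ge\frac1{2\sqrt{m+1}},\qquad \sup_{\rho,\ |g|\le1}E_p(P_sg;\rho)\ge\tfrac12e^{-s(m+1)/2}.$$
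*The first supremum is infinite if $r\ge2$ and $p<2^{r-2}$.*

*Proof.* See Appendix I. ∎

Thus, for $\epsilon\le1/4$, the least order that guarantees the conclusion of Theorem 1 lies between $2^{r-4}/\epsilon^2$ and $\lceil C^r/\epsilon^2\rceil$.

## IV. Approximation on Nearby Components

Fix $\gamma_0\in\mathcal G$ and $R\ge1$, and let
$$\mathcal B=\{\gamma\in\mathcal G:W(\gamma,\gamma_0)\le R\}.$$
We treat components in $\mathcal B$ with polynomials of degree $O(R^2)$. The constant in this degree must not depend on $r$, because it determines how far away other clusters have to be.

### A. Smoothed Functions

The first lemma increases the smoothing time on all components simultaneously. It makes no assumption on their positions or sizes.

**Lemma 2 (Backward heat flow).** *Let $\gamma_1,\dots,\gamma_r$ be nondegenerate Gaussians, $0<s\le t$, $n\ge1$ and $|g|\le1$. There is a function $h$ with*
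$$\|h\|_\infty\le\exp(C^rnt/s),\qquad \max_i\|P_sg-P_th\|_{2,\gamma_i}\le e^{-n}.$$

*Proof.* See Appendix B. ∎

**Lemma 3 (Large smoothing time).** *Let $t_*=300$, $|h|\le1$ and $m\ge R^2$. There is a polynomial $q$ of degree at most $Cm$ with $\|P_{t_*}h-q\|_{4,\gamma}\le e^{-m}$ for all $\gamma\in\mathcal B$.*

*Proof.* See Appendix C. ∎

### B. Lipschitz Functions

Let $t=\epsilon^2\le1$, where $t=t_*2^{-l_*}$ for an integer $l_*$. Gaussian noise of variance $t$ can hide a difference between components that a Lipschitz function detects (Section VI-B). We measure this difference by
$$\delta_{ij}^2=\int_0^t\|M_i(u)-M_j(u)\|_F^2\,du,\qquad M_i(u)=\Sigma_i(\Sigma_i+u)^{-1}.$$

**Lemma 4 (Hidden differences).** *Let $L=\sqrt t\,(\Sigma_i+\Sigma_j+t)^{-1/2}$ and $v=W(L\Sigma_iL,L\Sigma_jL)$. Then $\delta_{ij}\le14v\le14\,W(\gamma_i,\gamma_j)$.*

*Proof.* See Appendix D. ∎

In the next two lemmas, $\gamma_1,\dots,\gamma_r\in\mathcal B$, and $R^2\ge C^r/\epsilon^2$ with a sufficiently large absolute constant.

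**Lemma 5 (Local models).** *Let $y$ be 1-Lipschitz with $\mathbb E_{\gamma_0}y=0$. There are functions $F_a,h_a$, $1\le a\le r$, with $\|h_a\|_\infty\le e^{CR^2}$, such that for all $a,i$,*
$$\|F_i-y\|_{2,\gamma_i}\le C\sqrt r\,\epsilon,\qquad |F_a-F_i|\le\delta_{ai},\qquad \|F_a-P_{t_*}h_a\|_{2,\gamma_i}\le C\sqrt r\,\epsilon.$$

*Proof.* See Appendix E. ∎

**Lemma 6 (Soft labels).** *There are functions $\chi_1,\dots,\chi_r\ge0$ with sum one such that*
$$\int\sum_a\chi_a\delta_{ai}^2\,d\gamma_i\le Cr\epsilon^2\quad\text{for all }i.$$
*For every $a$ and $m\ge R^2$, some polynomial of degree at most $Cm$ is within $e^{-m}$ of $\chi_a$ in $L^4(\gamma)$ for all $\gamma\in\mathcal B$.*

*Proof.* See Appendix F. ∎

### C. The Local Polynomial

**Lemma 7 (Approximation on a ball).** *There is an absolute constant $C_1$ with the following property. Let $\gamma_1,\dots,\gamma_r\in\mathcal B$, and suppose that one of the following holds:*

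(a) *$y$ is 1-Lipschitz, $\mathbb E_{\gamma_0}y=0$, $0<\epsilon\le1$ and $R^2\ge C_1^r/\epsilon^2$;*

(b) *$y=P_sg$, $|g|\le1$, $0<\epsilon\le1/e$ and $R^2\ge C_1^r(1+1/s)\log(1/\epsilon)$.*

*Then some polynomial $q$ of degree at most $C_1R^2$ satisfies*
$$\max_i\|y-q\|_{2,\gamma_i}\le C_1r\epsilon,\qquad \sup_{\gamma\in\mathcal B}\|q\|_{2,\gamma}\le e^{C_1R^2}.$$

*Proof.* In case (a), decrease $\epsilon^2$ by a factor of at most two so that it has the form $t_*2^{-l_*}$. By Lemmas 5 and 6 and Jensen's inequality, $\sum_a\chi_aP_{t_*}h_a$ is within $Cr\epsilon$ of $y$ on every component. This function is bounded by $e^{CR^2}$. Replace each factor by its polynomial from Lemma 3 or Lemma 6, with $m$ a large constant times $R^2$. By Hölder's inequality, this changes the sum by at most $re^{-R^2}\le r\epsilon$ in $L^2(\gamma)$ for every $\gamma\in\mathcal B$.

In case (b), there is an $h$ with $\|h\|_\infty\le e^{CR^2}$ such that $P_{t_*}h$ is within $\epsilon$ of $y$ on every component. This is immediate if $s\ge t_*$, and follows from Lemma 2 otherwise. Now apply Lemma 3. ∎

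## V. Joining Distant Components

### A. Localization

**Lemma 8 (Growth and localization).**

(i) *Suppose that $\deg q\le m$ and $\|q\|_{2,\gamma}\le K$ on $\mathcal B$. If $\gamma\in\mathcal G$ and $W=W(\gamma,\gamma_0)\ge R$, then $\|q\|_{2,\gamma}\le K(4W/R)^m$.*

(ii) *For every $C_2\ge1$ there is a constant $D\ge2$ with the following property. Suppose that $\deg q\le C_2R^2$ and $\|q\|_{2,\gamma}\le e^{C_2R^2}$ on $\mathcal B$. Let $\gamma_1,\dots,\gamma_n\in\mathcal G$ have distances $W_1\le\dots\le W_n$ from $\gamma_0$, with $W_b\ge D^bR$. Then some polynomial $\Lambda$ of degree at most $D^nR^2$ satisfies*
$$\sup_{\gamma\in\mathcal B}\|(1-\Lambda)q\|_{2,\gamma}\le e^{-R^2},\qquad \max_b\|\Lambda q\|_{2,\gamma_b}\le e^{-R^2}.$$

*Proof.* See Appendix G. ∎

The means of $y$ on different components can differ by arbitrarily large amounts. We remove these differences before localizing.

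**Lemma 9 (Coarse interpolation).** *Let $\gamma_1,\dots,\gamma_r\in\mathcal G$ and $|c_i-c_j|\le W(\gamma_i,\gamma_j)$. There is a polynomial $q_0$ of degree at most $r3^r$ such that $\|q_0-c_i\|_{2,\gamma}\le\exp(C^r)$ whenever $\gamma\in\mathcal G$ and $W(\gamma,\gamma_i)\le1$.*

*Proof.* See Appendix H. ∎

### B. Proof of Theorems 1 and 2

For Theorem 1, assume $\operatorname{Lip}(y)\le1$ and set $c_i=\mathbb E_{\gamma_i}y$. Take $q_0$ from Lemma 9 and let $R_0^2=C_3^r/\epsilon^2$. For Theorem 2, set $c_i=0$, $q_0=0$ and $R_0^2=C_3^r(1+1/s)\log(1/\epsilon)$. Here $C_3$ is a large absolute constant. Let $D$ be given by Lemma 8 for $C_2=C_1+2$.

Call a nonempty set $\mathcal C$ of components *tight* if its Wasserstein diameter is at most
$$R_{\mathcal C}=(2D)^{|\mathcal C|}R_0.$$
Singletons are tight. If two tight sets intersect and neither contains the other, their union is tight: its diameter is at most twice the larger diameter, and its size exceeds both sizes. Therefore the maximal tight sets partition the components.

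Fix a maximal tight set $\mathcal C$. Choose one member as its center, and let $c_{\mathcal C}$ be the corresponding $c_i$. List the distances from the center to the outside components as $W_1\le W_2\le\cdots$. Adding the first $b$ of these components destroys tightness, so
$$2\max(W_b,R_{\mathcal C})>(2D)^bR_{\mathcal C}.$$
Hence $W_b\ge D^bR_{\mathcal C}$.

Apply Lemma 7 to $y-c_{\mathcal C}$ and the components in $\mathcal C$, with radius $R_{\mathcal C}$. Call the result $q_{\mathcal C}$. On the same ball, Lemmas 9 and 8(i) bound the $L^2$ norm of $q_0-c_{\mathcal C}$ by
$$e^{C^r}(4R_{\mathcal C})^{r3^r}\le e^{R_{\mathcal C}^2}.$$
Thus $q^*_{\mathcal C}=q_{\mathcal C}+c_{\mathcal C}-q_0$ satisfies the hypotheses of Lemma 8(ii). Let $\Lambda_{\mathcal C}$ be its localizing polynomial, and define
$$q=q_0+\sum_{\mathcal C}\Lambda_{\mathcal C}\,q^*_{\mathcal C}.$$
The degree of $q$ is at most $C^rR_0^2$. For a component $\gamma_i$ in $\mathcal C$, write
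$$q-y=(q_{\mathcal C}+c_{\mathcal C}-y)-(1-\Lambda_{\mathcal C})q^*_{\mathcal C}+\sum_{\mathcal C'\ne\mathcal C}\Lambda_{\mathcal C'}q^*_{\mathcal C'}.$$
This gives $\|q-y\|_{2,\gamma_i}\le C_1r\epsilon+re^{-R_0^2}\le Cr\epsilon$. Replacing $\epsilon$ by $\epsilon/(Cr)$ proves both theorems. ∎

## VI. Analytical Examples

### A. The Lipschitz Constant Cannot Be Replaced by a Gradient Integral

Let $\rho=\frac12\mathcal N(-a,1)+\frac12\mathcal N(a,1)$ and $y(x)=\max(-1,\min(x,1))$. For $a\ge1$, we have $\int|y'|^2d\rho\le e^{-(a-1)^2/2}$.

A polynomial of degree $p$ that is within $\eta$ of $-1$ on the left component is within $C_pa^p\eta$ of $-1$ on the right component. Therefore $E_p(y;\rho)\ge c_pa^{-p}$ for large $a$, where $C_p,c_p>0$ depend only on $p$. For every fixed $p$, inequality (2) fails by an unbounded factor as $a\to\infty$.

### B. Smoothing Alone Does Not Prove Theorem 1

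Let $\gamma_1=\mathcal N(0,d^{-3/4}I)$ and $\gamma_2=\mathcal N(0,4d^{-3/4}I)$. They concentrate at radii $d^{1/8}$ and $2d^{1/8}$. A 1-Lipschitz function with values in $[0,1]$ can therefore be asymptotically $0$ on the first and $1$ on the second.

For fixed $t>0$, however, the total variation distance between $\gamma_1^{(t)}$ and $\gamma_2^{(t)}$ tends to zero. No function $P_th$ with $h$ bounded independently of $d$ separates the two components. The labels in Lemma 6 supply the missing information.

## VII. Conclusion

For Gaussian mixture parameters, a sufficient polynomial chaos order can be chosen from the number of components and the accuracy alone. The worst-case order for Lipschitz functions is $e^{\Theta(r)}/\epsilon^2$, and smoothed bounded functions converge exponentially.

We have not determined the optimal base of the exponential in $r$, and the lower bound uses very distant means. Our constants are large, so the results do not certify the particular orders used in [1]. They also do not assert that the coefficients are sparse.

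## Appendix A: Proof of Lemma 1

For (i), take the centered coupling $X'=GX$ from (G3), and set $A=(G-I)(G+I)^{-1}$. Then $\|A\|\le1$ and $A(X+X')=X'-X$. Hence
$$\operatorname{tr}A(\Sigma'-\Sigma)=\mathbb E(X'-X)^TA(X+X')=v^2.$$
Moreover, both $|AX|$ and $|AX'|$ are at most $|X'-X|$.

For (ii), let $W=W(\gamma_0,\gamma_1)$, and take $A$ from (i) for the two covariances. Define
$$T(x)=2(\mu_1-\mu_0)^T(x-\mu_0)+(x-\mu_0)^TA(x-\mu_0).$$
Then $\mathbb E_{\gamma_1}T-\mathbb E_{\gamma_0}T\ge W^2$, and $\|\nabla T\|_{2,\gamma_j}\le CW$ for $j=0,1$. Normalize $T$ affinely to have means $0$ and $1$ under $\gamma_0$ and $\gamma_1$. The resulting $\ell$ has $\|\nabla\ell\|_{2,\gamma_j}\le C/W$ and $\|\nabla^2\ell\|\le2/W^2$. Now apply (G4). ∎

## Appendix B: Proof of Lemma 2

*1) A comparison relation.* Write $\nu\lhd_a\gamma$ if every measurable $0\le\phi\le1$ satisfies
$$\sqrt{-\log\mathbb E_\nu\phi}\ \ge\ \sqrt{-\log\mathbb E_\gamma\phi}-a.$$
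This relation is adapted from concentrated differential privacy [18]. Its parameters add under composition, and smoothing both measures preserves it.

Suppose that $\nu\lhd_a\gamma$, $\|G\|_\infty\le e^k$ and $\|G\|_{2,\gamma}\le e^{-b}$, with $k,b\ge0$. Taking $\phi=G^2e^{-2k}$ gives
$$\|G\|_{2,\nu}\le\exp\bigl(-b+a\sqrt{2(k+b)}\bigr). \tag{4}$$

If the Rényi divergences satisfy $D_\alpha(\nu\|\gamma)\le\alpha a^2$ for all $\alpha>1$, then $\nu\lhd_a\gamma$. Indeed, Hölder's inequality gives $\mathbb E_\nu\phi\le e^{(\alpha-1)a^2}(\mathbb E_\gamma\phi)^{1-1/\alpha}$. In the nontrivial case, choose $\alpha=a^{-1}\sqrt{-\log\mathbb E_\gamma\phi}$.

*2) Overlapping Gaussians.* Let $B(\gamma,\gamma')=-\log\int\sqrt{\gamma\gamma'}$ be the Bhattacharyya distance. In suitable affine coordinates, $\gamma$ and $\gamma'$ are products of $\mathcal N(0,\lambda_l)$ and $\mathcal N(m_l,\lambda_l')$, with $\max(\lambda_l,\lambda_l')=1$. Then
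$$B=\sum_l\left[\frac{m_l^2}{4(\lambda_l+\lambda_l')}+\frac12\log\frac{\lambda_l+\lambda_l'}{2\sqrt{\lambda_l\lambda_l'}}\right]. \tag{5}$$
For $\lambda\le1$ and $\lambda_\alpha=1+(\alpha-1)(1-\lambda)$, we have
$$
\begin{aligned}
D_\alpha(\mathcal N(m,\lambda)\|\mathcal N(0,1))
&=\frac{\alpha m^2}{2\lambda_\alpha}-\frac{\log\lambda}2-\frac{\log\lambda_\alpha}{2(\alpha-1)}\\
&\le\frac{\alpha m^2}2+\frac{\lambda-1-\log\lambda}2+\frac{\alpha(1-\lambda)^2}4.
\end{aligned}
$$
Both $\lambda-1-\log\lambda$ and $(1-\lambda)^2$ are at most $C\log\frac{1+\lambda}{2\sqrt\lambda}$ on $(0,1]$. Thus the standard Gaussian $\gamma_*$ of these coordinates satisfies
$$\gamma\lhd_{C\sqrt B}\gamma_*,\qquad\gamma'\lhd_{C\sqrt B}\gamma_*. \tag{6}$$

In the original coordinates, put $\Delta=\Sigma'-\Sigma$ and $\Sigma_\theta=\Sigma+\theta\Delta$. Then
$$B=\tfrac14(\mu'-\mu)^T(\Sigma+\Sigma')^{-1}(\mu'-\mu)+\tfrac14\int_0^1\min(\theta,1-\theta)\operatorname{tr}\bigl[(\Sigma_\theta^{-1}\Delta)^2\bigr]d\theta.$$
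Since $(\Sigma_\theta+u/2)^{-1}\preceq2(\Sigma_\theta+u)^{-1}$, it follows that
$$B(\gamma^{(u/2)},\gamma'^{(u/2)})\le4B(\gamma^{(u)},\gamma'^{(u)}). \tag{7}$$

*3) One component.* We prove a stronger statement by induction on $r$.

> **(S$_r$)** For $n\ge r$, there is an $h$ with $\|h\|_\infty\le\exp(C^rnt/s)$ such that $\|P_sg-P_th\|_{2,\nu}\le e^{-n}$ whenever $\nu\lhd_{\sqrt n}\gamma_i$ for some $i$.

Replacing $n$ by $rn$ then gives the lemma.

For $r=1$, translate so that $\gamma=\mathcal N(0,\Sigma)$. Put $K=(I+s\Sigma^{-1})^{-1/2}$, and consider the Mehler semigroup
$$T_\tau F(x)=\mathbb EF\bigl(K^\tau(x+V_\tau^{1/2}Z)\bigr),\qquad V_\tau=\Sigma(K^{-2\tau}-I). \tag{8}$$
These operators contract the supremum norm. On $L^2(\gamma)$ they are self-adjoint with spectrum in $[0,1]$. Since $V_1=sI$, we have $P_sg=T_1g_0$ with $|g_0|\le1$. Bernoulli's inequality gives $V_{t/s}\succeq tI$. Hence every $T_{t/s}g_1$ has the form $P_th$ with $\|h\|_\infty\le\|g_1\|_\infty$.

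Let $N=\lceil\kappa n\rceil$, where $\kappa$ is a large absolute constant, and let $U=T_{1/N}$. For $m\ge0$, set
$$N_m=64^mN,\qquad\theta_m=\tfrac14+2^{-m-2},\qquad\beta_m(u)=\Pr(\operatorname{Bin}(N_m,u)\ge\theta_mN_m).$$
Define polynomials $\Phi_{-1}=u^N$ and $\Phi_m=\Phi_{m-1}\beta_m$. The absolute values of the coefficients of $\beta_m$ sum to at most $3^{N_m}$. The corresponding sum for $\Phi_m$ is at most $3^{2N_m}$.

On $[0,1]$, we have
$$0\le\Phi_{m-1}-\Phi_m\le e^{-cN16^m}.$$
For $m\ge1$, bound the difference by $\beta_{m-1}(1-\beta_m)$, and apply Hoeffding's inequality on each side of the midpoint of $\theta_m$ and $\theta_{m-1}$. For $m=0$, bound it by $u^N(1-\beta_0)$ and split at $3/4$.

Consequently, $G_m=(\Phi_{m-1}-\Phi_m)(U)g_0$ has supremum norm at most $e^{CN64^m}$ and $L^2(\gamma)$ norm at most $e^{-cN16^m}$. If $\nu\lhd_{\sqrt n}\gamma$ and $\kappa$ is large, (4) gives
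$$\|G_m\|_{2,\nu}\le\exp\bigl(-cN16^m+C\sqrt{nN}\,8^m\bigr)\le e^{-n-m-1}.$$

Stop at the first $m$ with $64^m\ge4t/s$. Summing the errors gives $\|P_sg-\Phi_m(U)g_0\|_{2,\nu}\le e^{-n}$. Every monomial of $\Phi_m$ has degree at least $N_m/4\ge Nt/s$. Therefore $\Phi_m(U)g_0=T_{t/s}g_1$ with
$$\|g_1\|_\infty\le3^{2N_m}\le e^{C_0nt/s}$$
for an absolute $C_0\ge1$. This proves (S$_1$).

*4) Induction.* Let $r\ge2$, and let $\kappa_0$ be a large constant depending only on $C_0$. Let $u$ be the first time in $[s,t]$ at which some pair $i\ne j$ satisfies
$$B(\gamma_i^{(u)},\gamma_j^{(u)})\le\kappa_0nu/s.$$
If there is no such time, put $u=t$. Set $n'=nu/s$. We first construct $h_1$ such that
$$\|h_1\|_\infty\le e^{2C_0n'},\qquad\|P_sg-P_uh_1\|_{2,\nu}\le\tfrac12e^{-n} \tag{9}$$
for every $\nu$ in (S$_r$).

If $u=s$, take $h_1=g$. Otherwise, continuity shows that all pairs have $B\ge\kappa_0n'$ at time $u$. Apply (S$_1$) to each $\gamma_i$, with parameters $2n$ and $u$, to obtain $h^{(i)}$. Partition space into sets $\Omega_i$ on which $\gamma_i^{(u)}$ has the largest density, and let $h_1=h^{(i)}$ on $\Omega_i$.

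We have $\gamma_i^{(u)}(\Omega_i^c)\le re^{-\kappa_0n'}\le e^{-(\kappa_0-1)n'}$. Thus $\nu\lhd_{\sqrt n}\gamma_i$ implies
$$\nu^{(u)}(\Omega_i^c)\le\exp\bigl(-(\sqrt{\kappa_0-1}-1)^2n'\bigr).$$
For large $\kappa_0$, this gives $\|P_u(h_1-h^{(i)})\|_{2,\nu}\le e^{-2n}$. Since $n\ge2$, (9) follows.

If $u=t$, we are done. Otherwise, apply (7) and (6) to the close pair at time $u/2$. Replace that pair by one Gaussian $\gamma_*$, and keep the other $\gamma_l^{(u/2)}$. Each relevant $\nu^{(u/2)}$ is then related by $\lhd_{\sqrt{\kappa_1n'}}$ to one of these $r-1$ Gaussians, for an absolute $\kappa_1\ge2C_0+2$.

Apply (S$_{r-1}$) to $e^{-2C_0n'}h_1$, with times $u/2$ and $t-u/2$ and accuracy parameter $\kappa_1n'$. After rescaling, we obtain $h$ with
$$\|P_{u/2}h_1-P_{t-u/2}h\|_{2,\nu^{(u/2)}}\le e^{-2n},\qquad\log\|h\|_\infty\le(2C_0+2\kappa_1C^{r-1})\,nt/s.$$
Apply $P_{u/2}$ and add (9). This proves (S$_r$), provided $C\ge2C_0+2\kappa_1$. ∎

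## Appendix C: Proof of Lemma 3

Represent $H=P_{296}h$ by (8) for the Gaussian $\gamma_0^{(4)}$. Its covariance is at most $5I$, so $\|K\|^2\le5/301$. The degree-$j$ Hermite part of $H$ has $L^2$ norm at most $\|K\|^j$. By (G1), its $L^8$ norm is at most $(\sqrt7\|K\|)^j\le e^{-j}$.

Let $\gamma\in\mathcal B$. Inequality (3) gives $\|\Sigma-\Sigma_0\|_F\le2R$. In coordinates that standardize $\gamma_0^{(4)}$, the measure $\gamma^{(4)}$ has mean $z$ and covariance eigenvalues $\lambda_l\in[4/5,5/4]$, with $|z|^2+\sum_l(\lambda_l-1)^2\le CR^2$. Therefore
$$\int\Bigl(\frac{d\gamma^{(4)}}{d\gamma_0^{(4)}}\Bigr)^2d\gamma_0^{(4)}=\prod_l\frac{e^{z_l^2/(2-\lambda_l)}}{\sqrt{\lambda_l(2-\lambda_l)}}\le e^{CR^2}.$$
By Cauchy–Schwarz, the Hermite truncation of $H$ at degree $j$ has $L^4(\gamma^{(4)})$ error at most $e^{CR^2-j}$. Take $j$ to be a large constant times $m$, and apply $P_4$. ∎

## Appendix D: Proof of Lemma 4

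The second inequality holds because $L$ is a contraction. For the first, put $S=\Sigma_i+\Sigma_j$ and $\Delta=\Sigma_j-\Sigma_i$. For symmetric $H$, define $Q_\Sigma(H)=t^{-1}\operatorname{tr}\bigl(H\Sigma H(\Sigma+t)\bigr)$. Applying (3) to the contracted covariances and to $L^{-1}HL^{-1}$ gives
$$|\operatorname{tr}H\Delta|\le v\sqrt{2Q_S(H)}. \tag{10}$$

Let $\Xi=(S+2t)^{-1/2}\Delta(S+2t)^{-1/2}$, so that $\|\Xi\|\le1$. Taking $H=(S+2t)^{-1}\Delta(S+2t)^{-1}$ in (10) gives $\|\Xi\|_F^2\le2v^2/t$. The spectral projection $\Pi$ of $\Xi$ for eigenvalues of modulus greater than $1/2$ thus has rank at most $8v^2/t$.

Set $\Gamma=(S+2t)^{1/2}\Pi(S+2t)^{1/2}$. Adding $\Gamma$ to a covariance changes $M(u)$ by a matrix of norm at most one and rank at most $8v^2/t$. It therefore moves that covariance by at most $\sqrt8\,v$ in the metric $\delta$.

Consider the path $\Sigma_\theta=\Sigma_i+\theta\Delta+\Gamma$, and write $\bar\theta=\min(\theta,1-\theta)$. By construction,
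$$\Sigma_\theta\succeq\bar\theta S,\qquad\Sigma_\theta+t\succeq(S+2t)/4.$$
Hence $Q_S\le4Q_{\Sigma_\theta}/\bar\theta$. In an eigenbasis of $\Sigma_\theta$, with eigenvalues $\lambda_a$, we have
$$Q_{\Sigma_\theta}(H)=\sum_{a,b}q_{ab}H_{ab}^2,\qquad q_{ab}=\frac{\lambda_a(\lambda_b+t)+\lambda_b(\lambda_a+t)}{2t}.$$
Taking $H_{ab}=\Delta_{ab}/q_{ab}$ in (10) gives $\sum\Delta_{ab}^2/q_{ab}\le8v^2/\bar\theta$.

Along the path, $\partial_\theta M(u)=u(\Sigma_\theta+u)^{-1}\Delta(\Sigma_\theta+u)^{-1}$. For $\lambda_a\ge\lambda_b$,
$$\int_0^t\frac{u^2\,du}{(\lambda_a+u)^2(\lambda_b+u)^2}\le\frac t{\lambda_a(\lambda_a+t)}\le\frac1{q_{ab}}.$$
The path therefore has $\delta$-length at most $\int_0^1\sqrt{8/\bar\theta}\,v\,d\theta=8v$. Adding the two endpoint changes gives $\delta_{ij}\le(8+2\sqrt8)v\le14v$. ∎

## Appendix E: Proof of Lemma 5

*1) Construction.* Let $\iota$ be uniform on $\{1,\dots,r\}$, and let $X\sim\gamma_\iota$. Put $X_s=X+Z_s$, where $Z_s$ is an independent Brownian motion. Given $\iota=i$ and $X_s=x$, the vector $X$ is Gaussian with mean and covariance
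$$m_{i,s}(x)=x+s\nabla\log\gamma_i^{(s)}(x),\qquad sM_i(s)=\int_0^sM_i(u)^2du\preceq s.$$
For $s\ge t$, under the same conditioning, $m_{i,t}(X_t)$ is Gaussian with mean $m_{i,s}(x)$ and covariance $\int_t^sM_i(u)^2du$.

With another Brownian motion $Z'$, define
$$y_a(x)=\mathbb E\,y\Bigl(x+\int_0^tM_a(u)\,dZ_u'\Bigr),\qquad U_a=y_a(m_{\iota,t}(X_t)),$$
$$G_{a,s}(x)=\mathbb E[U_a\mid X_s=x],\qquad F_a=P_tG_{a,t}.$$
Each $y_a$ is 1-Lipschitz. The Itô isometry gives $|y_a-y_i|\le\delta_{ai}$, and therefore $|F_a-F_i|\le\delta_{ai}$. Also, $U_\iota=\mathbb E[y(X)\mid X_t,\iota]$. By (G2),
$$\|U_\iota-y(X)\|_4\le C\epsilon\quad\text{conditionally on each value of }\iota. \tag{11}$$

*2) An overlap bound.* Fix $i,j$ and $s\ge t$. Write $\sqrt{\gamma_i^{(s)}\gamma_j^{(s)}}=e^{-B}\bar\gamma$, where $\bar\gamma$ is Gaussian with covariance $V\succeq s$. Put $z=\nabla\log\gamma_i^{(s)}-\nabla\log\gamma_j^{(s)}$.

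The quantity $\mathbb E_{\bar\gamma}z^TVz$ is affine invariant. In the coordinates of (5), it equals
$$\sum_l\left[\frac{8m_l^2\lambda_l\lambda_l'}{(\lambda_l+\lambda_l')^3}+\frac{4(\lambda_l-\lambda_l')^2}{(\lambda_l+\lambda_l')^2}\right]\le CB.$$
Thus $\mathbb E_{\bar\gamma}|m_{i,s}-m_{j,s}|^2\le CsB$. This difference is affine with linear part $M_i(s)-M_j(s)$. It follows that its fourth moment is at most $Cs^2B^2$, and that $\|M_i(s)-M_j(s)\|_F^2\le CB$.

Let $\phi_i(x)=\mathbb E[U_a\mid X_s=x,\iota=i]$. The identity
$$M_i(u)-M_j(u)=u(\Sigma_i+u)^{-1}(\Sigma_i-\Sigma_j)(\Sigma_j+u)^{-1}$$
shows that its Frobenius norm at $u\le s$ is at most $s/u$ times its norm at $s$. Coupling by a common Brownian motion on $[t,s]$ gives
$$|\phi_i-\phi_j|\le|m_{i,s}-m_{j,s}|+Cs\sqrt{B/t}.$$
Since $B^2e^{-B}$ is bounded,
$$\int\min(\gamma_i^{(s)},\gamma_j^{(s)})\,|\phi_i-\phi_j|^4\le Cs^4/t^2.$$

Now $G_{a,s}=\sum_j\pi_j\phi_j$, where the posterior probabilities satisfy $\gamma_i^{(s)}\pi_j\le\min(\gamma_i^{(s)},\gamma_j^{(s)})$. Jensen's inequality bounds $\|\phi_i-G_{a,s}\|_{4,\gamma_i^{(s)}}$ by $Cr^{1/4}s/\sqrt t$. Combining this with (G2) gives
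$$\|U_a-G_{a,s}(X_s)\|_4\le C\sqrt r\,s/\sqrt t\quad\text{conditionally on each value of }\iota. \tag{12}$$
Taking $s=t$ and $a=i$, and using (11), proves $\|F_i-y\|_{2,\gamma_i}\le C\sqrt r\,\epsilon$.

*3) Dyadic decomposition.* Let $t_l=2^lt$ and $u_l=G_{a,t_l}-P_{t_{l+1}-t_l}G_{a,t_{l+1}}$. Then
$$F_a=\sum_{l<l_*}P_{t_l}u_l+P_{t_*}G_{a,t_*}.$$
By (12) and conditional Jensen, $\|u_l\|_{4,\gamma_i^{(t_l)}}\le C\sqrt r\,2^l\epsilon$.

Clipping a function $u$ at height $H$ costs at most $\|u\|_4^2/H$ in $L^2$. Clip $u_l$ at height $\sqrt r\,8^l\epsilon$. Then apply Lemma 2 from time $t_l$ to time $t_*$, with $n=3(l+1)$. The two errors are at most $C\sqrt r\,2^{-l}\epsilon$ and $\sqrt r\,(8/e^3)^l\epsilon$, which are summable in $l$. The resulting functions have total supremum norm at most $\exp(C^r/t)\le e^{CR^2}$.

For the last term, Lemma 4 gives $|U_a-U_\iota|\le CR$. Together with (11) and $\|y(X)\|_4\le CR$, this gives $\|U_a\|_4\le CR$. Hence $\|G_{a,t_*}\|_{4,\gamma_i^{(t_*)}}\le Cr^{1/4}R$. Clipping at height $R^2/\epsilon$ costs at most $C\sqrt r\,\epsilon$. Let $h_a$ be the sum of all the bounded functions obtained. ∎

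## Appendix F: Proof of Lemma 6

We construct a randomized test for each pair $i<j$, and then combine the tests. Let $L,v$ be as in Lemma 4. If $v^2<8t$, use a fair coin. Suppose from now on that $v^2\ge8t$.

*1) A quadratic statistic.* Apply Lemma 1(i) to $L\Sigma_iL$ and $L\Sigma_jL$, both of which are at most $tI$. Call the resulting matrix $\tilde A$. Let $\Pi$ project orthogonally to $L(\mu_i-\mu_j)$, and set $A=L\Pi\tilde A\Pi L$. Then $\|A\|\le1$ and $A(\mu_i-\mu_j)=0$.

Translate so that $\mu_i=0$, and put $T(x)=x^TAx$. The matrix $\tilde A-\Pi\tilde A\Pi$ has rank and norm at most two. Consequently, for $l\in\{i,j\}$,
$$\mathbb E_{\gamma_j}T-\mathbb E_{\gamma_i}T\ge v^2/2,\qquad\mathbb E_{\gamma_l}|Ax|^2\le4v^2,\qquad\operatorname{Var}_{\gamma_l}T\le8\epsilon^2v^2. \tag{13}$$

*2) A randomized test.* Let $J=\lceil R^2\rceil$. For $b=(k,\pm)$ with $1\le k\le J$, let $\Pi_b$ be the spectral projection of $A$ for the interval $\pm(2^{-k},2^{1-k}]$. Set
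$$a_b=\pm2^{-k},\qquad\epsilon_b=2^{k/4}\epsilon,\qquad z_b(x)=(x^TA\Pi_bx/a_b)^{1/2}.$$
Then $T=\sum_ba_bz_b^2+\tau$, where $\tau(x)=x^TA_\infty x$ and $\|A_\infty\|\le2^{-J}$. The map $z=(z_b)$ is $\sqrt2$-Lipschitz, and $\sum_ba_b^2z_b^2\le|Ax|^2$.

Fix a real even Schwartz function $\varphi$ of $L^2$ norm one, with Fourier transform supported in $[-1/2,1/2]$. The probability density $\psi=\varphi^2$ and its distribution function $\Theta$ are entire. Plancherel's identity gives
$$\int|\psi(u+\mathrm iw)|\,du\le e^{|w|},\qquad|\Theta(u+\mathrm iw)|\le e^{|w|}. \tag{14}$$

Draw independent variables $\omega_0,\omega_b$ with density $\psi$, and define
$$o_b=z_b+\epsilon_b\omega_b,\qquad\varsigma(o)=v+\Bigl(\sum_ba_b^2o_b^2\Bigr)^{1/2},$$
$$\hat T=\sum_ba_b(2o_bz_b-o_b^2)+\tau+\epsilon\,\varsigma(o)\,\omega_0.$$
Then $\hat T-T=-\sum_ba_b\epsilon_b^2\omega_b^2+\epsilon\varsigma\omega_0$. By (13), $\|\hat T-\mathbb E_{\gamma_l}T\|_2\le C\epsilon v$ under each of the two components.

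Let $\theta$ be the midpoint of the two means, and declare that $j$ beats $i$ if $\hat T\ge\theta$. By Chebyshev's inequality, both error probabilities are at most $C\epsilon^2/v^2$. Including the fair-coin case, Lemma 4 gives
$$\delta_{ij}^2\,\Pr(\text{wrong outcome})\le C\epsilon^2\quad\text{under }\gamma_i\text{ and under }\gamma_j. \tag{15}$$

*3) Analytic continuation.* The probability that $j$ beats $i$ is
$$H(z,\tau)=\int\Theta\!\left(\frac{\sum_ba_b(2o_bz_b-o_b^2)+\tau-\theta}{\epsilon\,\varsigma(o)}\right)\prod_b\frac1{\epsilon_b}\psi\!\left(\frac{o_b-z_b}{\epsilon_b}\right)do.$$
By (14) and Cauchy–Schwarz, $H$ is entire and
$$|H(z,\tau)|\le\exp\bigl(C\epsilon^{-1}(|\operatorname{Im}z|+|\operatorname{Im}\tau|/v)\bigr).$$
It is even in each $z_b$. Hence $H(z,\tau)=\tilde H((z_b^2)_b,\tau)$ for an entire function $\tilde H$.

Let $\bar z,\bar\tau$ be the means of $z,\tau$ under $\gamma_i$. Put $\Delta z=z(x)-\bar z$ and $\Delta\tau=\tau(x)-\bar\tau$, and define
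$$H_x(\zeta)=\tilde H\bigl((\bar z_b^2+\zeta(z_b(x)^2-\bar z_b^2))_b,\ \bar\tau+\zeta\Delta\tau\bigr).$$
The coefficient of $\zeta^n$ is a polynomial in $x$ of degree at most $2n$. Moreover,
$$\bar z_b^2+\zeta(z_b^2-\bar z_b^2)=(\bar z_b+\zeta\Delta z_b)^2+(\zeta-\zeta^2)\Delta z_b^2.$$
The function $w\mapsto|\operatorname{Im}\sqrt w|^2=(|w|-\operatorname{Re}w)/2$ is subadditive. Therefore, for $|\zeta|=e$,
$$|H_x(\zeta)|\le\exp\bigl(C\epsilon^{-1}(|\Delta z|+|\Delta\tau|/v)\bigr).$$

Let $\gamma\in\mathcal B$, so that $W(\gamma,\gamma_i)\le2R$. The function $|\Delta z|$ is $\sqrt2$-Lipschitz, and its mean under $\gamma$ is at most $C(R+\sqrt J)\le CR$. We also have $\|\nabla^2\tau\|\le2^{1-J}$ and $v\ge\epsilon\ge1/R$. Thus (13) and (G4) give
$$\|\nabla\tau\|_{2,\gamma}\le Cv,\qquad|\mathbb E_\gamma\Delta\tau|\le CvR.$$
The exponential estimate in (G4) applies for $|\lambda|\le Cr^2/(\epsilon v)$, because $J\ge R^2\ge C^r/\epsilon^2$. Together with (G2), it yields
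$$\|H_{\cdot}(\zeta)\|_{2r^2,\gamma}\le2\exp(CR/\epsilon+Cr^2/\epsilon^2),\qquad|\zeta|=e. \tag{16}$$

*4) Combining the tests.* We use Birgé's selection rule [19]. Given $x$, run all tests independently. Give $a$ the score $\max\{\delta_{al}:l\text{ beats }a\}$, with the empty maximum equal to zero. Select an index of least score, breaking ties by index, and let $\chi_a(x)$ be the probability of selecting $a$.

If the selected index $a$ differs from $i$, one of the two beats the other. Hence $\delta_{ai}$ is at most the score of $i$. Under $\gamma_i$, the expected square of that score is at most $Cr\epsilon^2$ by (15). This proves the first assertion.

Each $\chi_a$ is a sum of at most $2^{r^2}$ products of $\binom r2$ test probabilities or their complements. Substituting their continuations gives an entire function
$$\chi_a(x,\zeta)=\sum_nc_n(x)\zeta^n,\qquad\deg c_n\le2n,\qquad\chi_a(x,1)=\chi_a(x).$$
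Since $R\ge r^2/\epsilon$, Hölder's inequality and (16) give $\|\chi_a(\cdot,\zeta)\|_{4,\gamma}\le e^{CR^2}$ for $|\zeta|=e$. Cauchy's formula now gives $\|c_n\|_{4,\gamma}\le e^{CR^2-n}$. Truncating at a large constant times $m$ proves the second assertion. ∎

## Appendix G: Proof of Lemma 8

For (i), couple $X_0\sim\gamma_0$ and $X\sim\gamma$ as in (G3). For $0\le\theta\le R/W$, the law of $(1-\theta)X_0+\theta X$ belongs to $\mathcal B$. Thus
$$\theta\mapsto\mathbb E\,q((1-\theta)X_0+\theta X)^2$$
is a polynomial of degree at most $2m$, bounded by $K^2$ on $[0,R/W]$. The extremal property of Chebyshev polynomials bounds its value at $1$ by $K^2(4W/R)^{2m}$.

For (ii), take $\ell_b$ from Lemma 1 for the pair $\gamma_0,\gamma_b$. There is an absolute $K\ge2$ such that $\|\ell_b\|_{a,\gamma}\le K/2$ whenever $W(\gamma,\gamma_0)\le W_b$ and $a\le W_b^2$. For a sufficiently large absolute integer $N$, the polynomial
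$$\varpi(u)=1-(1-u^2)^2(1-u^2/K^2)^N$$
maps $[-K,K]$ into $[0,1]$, with $\varpi(0)=0$ and $\varpi(1)=1$. Define
$$\beta_m=\sum_{j<m}\binom{2m-1}j\varpi^j(1-\varpi)^{2m-1-j}.$$
Then $0\le\beta_m\le1$ on $[-K,K]$. For all real $u$,
$$|\beta_m(u)|\le|1-u|^m(2+|u|)^{Cm},\qquad|1-\beta_m(u)|\le|u|^m(2+|u|)^{Cm}. \tag{17}$$
In particular, $|\beta_m(u)|\le2^{-m}(2|u|/K)^{Cm}$ for $|u|>K$, with a larger absolute constant.

Choose an integer $M$ large in terms of $C_2$, and then choose $D$ large in terms of $M$. Put
$$m_b=M^b\lceil R^2\rceil,\qquad\Lambda_b=\beta_{m_b}(\ell_b),\qquad\Lambda=\prod_b\Lambda_b.$$
The degree of $\Lambda$ is at most $D^nR^2$. We use Hölder's inequality with exponent $4$ for $q$ and exponent $a_b=2^{b+2}$ for $\Lambda_b$. All the required moments of $\ell_b$ have order at most $C2^bm_b\le RW_b$.

Lemma 1 and (17) give
$$\sup_{\gamma\in\mathcal B}\|1-\Lambda_b\|_{a_b,\gamma}\le(R/W_b)^{m_b/3},\qquad\|\Lambda_b\|_{a_b,\gamma_b}\le(R/W_b)^{m_b/3}.$$
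On $\mathcal B$, expanding the product gives $\|1-\Lambda\|_{4,\gamma}\le Ce^{-MR^2}$. By (G1), $\|q\|_{4,\gamma}\le e^{2C_2R^2}$. This proves the first estimate.

Under $\gamma_j$, the remaining factors satisfy
$$\|q\|_{4,\gamma_j}\le(W_j/R)^{CC_2R^2},\qquad\|\Lambda_b\|_{a_b,\gamma_j}\le\begin{cases}(W_j/R)^{Cm_b},&b<j,\\ 1+2^{-m_b},&b>j.\end{cases}$$
The bound on $q$ follows from (i) and (G1). The case $b<j$ follows from Lemma 1 and (17). For $b>j$, split according to whether $|\ell_b|\le K$. Multiplying these bounds gives
$$\|\Lambda q\|_{2,\gamma_j}\le e\,(W_j/R)^{CC_2R^2+C\sum_{b<j}m_b-m_j/3}\le e\,(R/W_j)^{m_j/6}\le e^{-R^2}.$$
∎

## Appendix H: Proof of Lemma 9

Order the components so that each new one is farthest from those already chosen. Then $D_b=\min_{j<b}W(\gamma_b,\gamma_j)$ is nonincreasing, with $D_1=\infty$. Keep only the components with $D_b\ge1$. Each discarded component is within distance one of a retained component.

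We construct polynomials $Q_b$ of degree at most $b3^r$ such that
$$\|Q_b-c_j\|_{2,\gamma}\le K^b(1+W(\gamma,\gamma_j)) \tag{18}$$
whenever $j\le b$, $\gamma\in\mathcal G$ and $W(\gamma,\gamma_j)\le2^{r+1-b}D_b$. Here $K=\exp(C^r)$. Start with $Q_1=c_1$.

For the step to $b$, list the distances from $\gamma_b$ to the earlier components as $D_b=V_1\le V_2\le\cdots$. Let $\ell_k$ be the quadratic from Lemma 1 for $\gamma_b$ and the $k$-th of these components. Set
$$\Lambda=\prod_k(1-\ell_k)^{3^k},\qquad Q_b=Q_{b-1}+\Lambda(c_b-Q_{b-1}).$$
Then $\deg\Lambda\le3^r$. All moments used below have order at most $C^r$.

First let $W=W(\gamma,\gamma_b)\le2^rD_b$. Each $\ell_k$ has norm at most $C^r(1+W)/D_b$. Expanding the product gives
$$\|1-\Lambda\|_{4,\gamma}\le e^{C^r}(1+W)/D_b. \tag{19}$$

Next let $\gamma$ be at distance $W\le2^rD_b$ from the $k$-th listed component. The norm of $1-\ell_{k'}$ is at most $C^r(V_k/D_b)^2$ for $k'<k$, at most $C^r(1+W)/V_k$ for $k'=k$, and at most $C^r$ for $k'>k$. Since $2\sum_{k'<k}3^{k'}\le3^k-1$, we obtain
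$$\|\Lambda\|_{4,\gamma}\le e^{C^r}(1+W)/V_k. \tag{20}$$

We now verify (18). If $j=b$, then $\gamma$ is within $2^{r+2-b}D_b$ of the earlier component nearest to $\gamma_b$. The induction hypothesis and (G1) give $\|Q_{b-1}-c_b\|_{4,\gamma}\le e^{C^r}K^{b-1}D_b$. Multiply this by (19), using $Q_b-c_b=(1-\Lambda)(Q_{b-1}-c_b)$.

If $j<b$ is the $k$-th listed component, we similarly have $\|Q_{b-1}-c_b\|_{4,\gamma}\le e^{C^r}K^{b-1}V_k$. Multiply this by (20), and add the bound on $Q_{b-1}-c_j$. A sufficiently large constant in $K$ closes the induction.

The last polynomial satisfies (18) on balls of radius two around all retained components. These contain the unit balls around all components. Since $2+3K^r\le\exp(C^r)$ with a larger constant, the lemma follows. ∎

## Appendix I: Proof of Theorem 3

Let $\nu$ be a positive finite combination of Gaussians on $\mathbb R$, let $w>0$, and let $y$ be bounded. We claim that
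$$\liminf_{a\to\infty}E_p\bigl(y;\nu+w\,\mathcal N(a,1)\bigr)\ge E_{\lfloor p/2\rfloor}(y;\nu). \tag{21}$$

The best polynomials $q_a$ are uniformly bounded in both $L^2(\nu)$ and $L^2(\mathcal N(a,1))$. By equivalence of norms in finite dimension, their Taylor coefficients at $0$ and at $a$ are bounded.

Put $k=\lfloor p/2\rfloor$ and $Q_a(u)=q_a(au)$. The derivatives of $Q_a$ through order $k$ at $0$ and $1$ are $O(a^k)$. These values determine any polynomial of degree at most $2k+1$, so all coefficients of $Q_a$ are $O(a^k)$. The coefficient of $x^j$ in $q_a$ is therefore $O(a^{k-j})$. Every subsequential limit of $q_a$ has degree at most $k$, which proves (21).

Start with $w_1\mathcal N(0,1)$, add the other $r-1$ components successively, and then let $w_1\to1$. By (21), for every bounded $y$,
$$\sup_\rho E_p(y;\rho)\ge E_m(y;\mathcal N(0,1)).$$

Take $\omega=\sqrt{m+1}$. The squared moduli of the normalized Hermite coefficients of $e^{\mathrm i\omega x}$ are the probabilities of a Poisson law with mean $m+1$. An integer Poisson mean is a median [20], so the mass above $m$ is at least $1/2$. Hence one of the functions $g=\cos\omega x$ and $g=\sin\omega x$ has $E_m(g;\mathcal N(0,1))\ge1/2$. The choices $y=g/\omega$ and $y=P_sg=e^{-s\omega^2/2}g$ give the two stated bounds.

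Finally, suppose that $r\ge2$ and $p<2^{r-2}$. Start with $\nu=\frac14\mathcal N(0,1)+\frac14\mathcal N(b,1)$ and $y(x)=\max(0,\min(x,b))$. For large $b$, we have $E_0(y;\nu)\ge cb$. Apply (21) another $r-2$ times, normalize the total mass to one, and let $b\to\infty$. ∎
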